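# The Critical Connection Radius for Sampling-Based Motion Planning under Driftless Constraints: the Singular Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmerling, Janson and Pavone proved that the planners DPRM\* and DFMT\* are asymptotically optimal for driftless control-affine systems without singular configurations, using $n$ uniform samples and a connection radius of order $(\log n/n)^{1/D}$. We remove the restriction on singular configurations and determine the critical radius up to constant factors. We consider smooth bracket-generating systems in dimension at least two, with a compact free space and with metric balls as neighborhoods. For each problem and cost tolerance, the Lie brackets along near-optimal paths determine two integers $D$ and $a\ge0$, and the critical radius is $(n\log^a n)^{-1/D}$. Below a small multiple of this radius, both planners miss the tolerance with probability tending to one. Above a large multiple, they meet it with probability tending to one exactly when the expected degree of the initial state diverges. Singular configurations can thus move the logarithm from the numerator of the radius to the denominator. We also obtain the exact exponential order of the failure probability at a regular initial state when its degree is subpolynomial. Finally, we give a nonuniform sampling law under which any diverging expected degree suffices.

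## I. Introduction

A sampling-based planner draws $n$ random configurations and tries to join those within a distance $r_n$ of each other. The radius governs both the running time and the quality of the returned path. A basic question is how small it can be if the returned cost is to converge to the optimum.

Without differential constraints, a radius of order $(\log n/n)^{1/N}$ in dimension $N$ suffices for PRM\* [2] and FMT\* [3]. Following work of Karaman and Frazzoli on nonholonomic systems [4], Schmerling, Janson and Pavone [1] extended both planners to systems of the form

$$\dot x(t)=\sum_{i=1}^m g_i(x(t))\,u_i(t).\tag{1}$$

They assume that every configuration is regular, so that small balls have volume of order $r^D$ for a single integer $D$. Their main theorem uses a radius proportional to $((1+\eta)\log n/n)^{1/D}$. It bounds the probability that the returned cost exceeds $1+\varepsilon$ times the optimum by $O(n^{-\eta/D}\log^{-1/D}n)$.

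Later work removed the logarithm in several settings. In Euclidean space, Solovey and Kleinbort [5] obtain paths within a constant factor of optimal at a radius of order $n^{-1/N}$, using a larger radius at the two endpoints. Dubin, Gorski and Michelen [6] determine the limiting hop distance in supercritical random geometric graphs on compact Riemannian manifolds. With deterministic samples, $nr_n^N\to\infty$ suffices in Euclidean space [7], and analogous results hold for regular driftless systems [8], [9].

These results all rest on balls whose volumes have the same order everywhere. That fails for a car with two or more trailers [10], where balls become much thinner along certain hypersurfaces, which a maneuver may be forced to cross. Steering methods for such systems exist [11], but we know of no earlier determination of the connection radius they require.

*Statement of Contributions:* We determine this radius, up to constants, for smooth bracket-generating systems with compact free space. Each configuration is assigned a *type* $(D,a)$. The first entry is the volume exponent of balls centered there, and the second measures how quickly balls grow as their center moves away. Let $(D,a)$ be the worst type that near-optimal paths cannot avoid. Our main result, Theorem VI.3, shows that the critical radius is

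$$\rho_n=(n\log^a n)^{-1/D}.$$

The only further requirement is that the initial state have many neighbors. No assumption is made on the structure of the singular set.

When $a\ge1$, a planner can therefore succeed although the expected degree on a hypersurface it must cross tends to zero. For a jackknifing car with two trailers, $\rho_n=(n\log n)^{-1/12}$. For regular systems, the theorem reduces the requirement of [1] to the necessary condition $nr_n^D\to\infty$, as one would expect from [5]–[9], and it sharpens the failure probability. We also show that a sampling density computed from the brackets permits arbitrarily slowly growing degrees, singular configurations included.

Throughout, neighborhoods are exact metric balls. This is the variant discussed in [1, Sec. VI-B] and used in the experiments there.

*Organization:* Section II collects the geometry and defines types, and Section III formulates the problem. Section IV constructs chains of samples along a given trajectory. Section V recalls the algorithms, and Section VI proves the main results. Section VII gives examples and Section VIII concludes. Technical lemmas are proved in the Appendix.

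## II. Background Material

Let $\mathcal M$ be a connected smooth Riemannian manifold without boundary, of dimension $N\ge2$, with volume $\mu$ and distance $d^e$. The fields $g_1,\dots,g_m$ are smooth and bracket generating. The letters $C$ and $\gamma$ denote positive constants, independent of $n$ and $r$, that may change between occurrences.

### A. Cost and Sub-Riemannian Distance

A *trajectory* is a solution $x:[0,T]\to\mathcal M$ of (1) with an integrable control. Its cost is

$$c(x)=\int_0^T F(x(t),u(t))\,dt,$$

where $F$ is continuous and each $F(x,\cdot)$ is a norm on $\mathbb R^m$. Arc length for pointwise independent fields, as in [1], is the case $F(x,u)=\|\sum_i u_ig_i(x)\|$. The cost is invariant under reparametrization, so bounds on the size of $u$ are immaterial. A symmetric spanning control set, such as that of the Reeds–Shepp car, is covered by the usual convexification.

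Let $d(y,y')$ be the infimal cost of joining $y$ to $y'$, and let $B(y,r)$ be the closed $d$-ball. The metric $d$ induces the manifold topology, and $d^e\le Cd$ on compact sets. Small balls are compact and connected, and nearby points are joined by minimizers.

### B. Brackets and Volumes of Balls

For an $N$-tuple $I$ of iterated brackets of the $g_i$, let $|I|$ be the sum of their lengths. Let $\lambda_I$ be their determinant in a local orthonormal frame. Put

$$D(p)=\min\{|I|:\lambda_I(p)\ne0\}.$$

This is the sum of the weights at $p$. A point is *regular* if the growth vector is constant near it, and *singular* otherwise.

**Theorem II.1** (Nagel, Stein and Wainger [13])**.** *Let $K$ be compact and $s$ sufficiently large. Set $\Lambda(y,r)=\sum_I|\lambda_I(y)|r^{|I|}$, summing over tuples of brackets of length at most $s$. Then, for $y\in K$ and small $r$,*

$$C^{-1}\Lambda(y,r)\le\mu(B(y,r))\le C\Lambda(y,r).$$

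In particular, $\mu$ is doubling at small scales on compact sets, and $\mu(B(p,r))\asymp r^{D(p)}$ for fixed $p$. Also,

$$\mu(B(y,r))\ge\gamma r^D\quad\text{on any compact set where }D(\cdot)\le D.\tag{2}$$

The next result is needed only for the exact failure exponent.

**Theorem II.2** (Tangent group; [14], and [15, Sec. 4.2] for general norms)**.** *Take privileged coordinates at a regular point $p$, with dilations $\delta_r$. As $r\to0$, the functions $r^{-1}d(\delta_r\xi,\delta_r\zeta)$ converge uniformly on compact sets to a homogeneous left-invariant distance $\hat d$ on a Carnot group. Lebesgue measure is a Haar measure of this group, and the weight-one coordinate $\xi_1$ is a homomorphism to $\mathbb R$. For fixed $R$, the sets $\delta_r^{-1}B(p,Rr)$ remain bounded.*

### C. The Type of a Configuration

The *nonholonomic order* $\operatorname{ord}_pf$ of a smooth function is the least $k$ such that $g_{i_1}\cdots g_{i_k}f(p)\ne0$ for some indices. It is infinite if no such $k$ exists. Ghezzi and Jean [12] use the orders of bracket determinants to study Hausdorff volume near singular points. Here we define

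$$a(p)=\max\{k\ge0:\ \operatorname{ord}_p\lambda_I=k\text{ for some }I\text{ with }|I|=D(p)-k\}.$$

The *type* of $p$ is $\tau(p)=(D(p),a(p))$. We order types by difficulty:

$$(D,a)\prec(D',a')\quad\text{if }D<D',\text{ or if }D=D'\text{ and }a>a'.$$

Since $0\le a\le D$, each type has finitely many predecessors.

**Lemma II.3** (Types)**.** *For every $p$ and $I$ we have $|I|+\operatorname{ord}_p\lambda_I\ge D(p)$. All points $y$ near $p$ satisfy $\tau(y)\preceq\tau(p)$. If $p$ is regular, then $a(p)=0$.*

Thus $\tau$ takes finitely many values on each compact set.

**Lemma II.4** (Volume near a difficult point)**.** *Fix a compact set $K$ and a type $(D,a)$. There is $C$ such that, if $p\in K$, $\tau(p)\succeq(D,a)$, $L\ge1$ and $d(p,y)\le Lr\le1/C$, then*

$$\mu(B(y,r))\le Cr^D\,(L^a+rL^{D+1}).$$

## III. Problem Formulation

Let $\mathcal M_{\rm obs}$ be closed, and let $\mathcal M_{\rm free}$ be the closure of its complement. Fix $x_{\rm init}\notin\mathcal M_{\rm obs}$ and an open set $\mathcal M_{\rm goal}$ disjoint from $\mathcal M_{\rm obs}$. A *solution* is a trajectory from $x_{\rm init}$ to $\mathcal M_{\rm goal}$ that misses $\mathcal M_{\rm obs}$. Let $c^*$ be the infimal cost of a solution.

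> **Near-optimal planning problem:** Given a budget $b>c^*$, find a solution of cost less than $b$.

*1) Assumptions on the system:* We assume only smoothness and the bracket-generating condition.

*2) Assumptions on the problem:* We assume that $\mathcal M_{\rm free}$ is compact and that $0<c^*<\infty$. Under the weak clearance hypothesis of [1], $c^*$ equals the optimal cost used there. Indeed, the approximating paths provided by that hypothesis can be prolonged into the goal at arbitrarily small cost.

The difficulty of meeting the budget $b$ is measured by

$$\tau_b=\min_x\ \max_t\ \tau(x(t)),\tag{3}$$

where the minimum is over solutions with $c(x)<b$. This quantity is monotone in $b$ and takes finitely many values. It therefore has a constant value $\tau^*$ for all $b$ sufficiently close to $c^*$.

## IV. Probabilistic Exhaustivity of Sparse Sample Sets

Let $V$ consist of $x_{\rm init}$ and $n$ independent samples with law $\nu$. Unless stated otherwise, $\nu$ is uniform on $\mathcal M_{\rm free}$. An *$r$-chain* is a finite sequence in $V$ whose consecutive distances are at most $r$. Its *length* is the sum of these distances. We use two events:

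- $G(b,r)$: some $r$-chain of length less than $b$ leads from $x_{\rm init}$ to $\mathcal M_{\rm goal}$, and the $r$-ball around each of its points misses $\mathcal M_{\rm obs}$.
- $E(R,r)$: some $r$-chain of length at most $\sqrt r$ leads from $x_{\rm init}$ to a point at $d^e$-distance greater than $Rr$ from it.

For a sequence of radii $r_n\to0$, the expected degree of the initial state is

$$k_n=n\,\nu(B(x_{\rm init},r_n)).$$

With uniform sampling, $k_n\asymp nr_n^{D(x_{\rm init})}$. We need three lemmas.

**Lemma IV.1** (Discretization)**.** *Let $\theta\le1/12$. Suppose every point of a trajectory of cost $\ell$ is within $3\theta r$ of $V$. Then any two points of $V$ within $3\theta r$ of its respective ends are joined by an $r$-chain of length at most $(1+12\theta)\ell+6\theta r$. The chain stays within $3\theta r$ of the trajectory.*

**Lemma IV.2** (Leaving a regular initial state)**.** *If $x_{\rm init}$ is regular and $r_n\to0$, then $\mathbb P(E(R,r_n)^c)=O(e^{-\beta k_n})$ for all $R>0$ and $0<\beta<1$.*

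**Lemma IV.3** (General position)**.** *Let $\tau_b=(D,a)$, with $a\ge1$ and $D(x_{\rm init})<D$. There is a solution $x$ with $c(x)<b$ such that $D(x(t))<D$ except at finitely many interior times $t_j$. Near each $t_j$ the control is constant, and the corresponding field $X_j$ satisfies*

$$X_j^{a_j}\lambda_{I_j}(x(t_j))\ne0$$

*for some $a_j\ge a$ and some tuple with $|I_j|=D-a_j$.*

We now give two constructions. The first follows a trajectory along which the expected degree exceeds a large constant, and walks around the occasional holes in the sample. This is the detour idea used by Antal and Pisztora [16] on lattices. The second crosses a layer in which the degree tends to zero. A given route across the layer is unlikely to be available, but there are polynomially many disjoint routes to try.

**Theorem IV.4** (Tracing at bounded degree)**.** *Let $x$ be a solution with $c(x)<b$. Let $K$ be a compact neighborhood of its image that misses $\mathcal M_{\rm obs}$, and let $K_0\subset K$ be a neighborhood of $x_{\rm init}$. There are $\theta,\gamma,C>0$ such that the following holds for all small $r$, all $n$ and every law $\nu$. Put*

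$$q=\inf_{y\in K}n\nu(B(y,\theta r)),\qquad q_0=\inf_{y\in K_0}n\nu(B(y,\theta r)).$$

*If $q\ge C$, then for every integer $J\ge1$,*

$$\mathbb P(G(b,r)^c)\le e^{-\gamma q/r}+e^{-q_0/2},\tag{4}$$

$$\mathbb P\big(G(b,r)^c\cap E(CJ,r)\big)\le e^{-\gamma q/r}+e^{-Jq_0/2}.\tag{5}$$

*Proof.* Fix $\theta\le1/12$ with $(1+12\theta)c(x)<b$, and put $h=\theta r$. Choose a maximal set of *sites* in $K$ with mutual distances greater than $2h$. The *cores* $B(z,h)$ of the sites are disjoint, and their *cells* $B(z,2h)$ cover $K$.

By doubling, a ball of radius $2h$ centered in $K$ meets at most $\Delta$ cells, where $\Delta$ does not depend on $h$. Call two cells adjacent if they intersect. A depth-first traversal shows that at most $\Delta^{2j}$ connected families of at most $j$ cells contain a given cell.

A cell is *empty* if its core contains no sample. Otherwise it is *occupied*, and we select one sample from its core. Any $j$ given cells are all empty with probability at most $e^{-jq}$. A *cluster* is a connected component of the union of the empty cells, and $|A|$ is the number of cells in the cluster $A$. Let $\mathcal A$ be the family of clusters that meet $x$, and set $S=\sum_{A\in\mathcal A}|A|$.

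Fix a small $\eta>0$ with

$$(1+12\theta)c(x)+6(\Delta+1)\eta<b.\tag{6}$$

The further smallness conditions on $\eta$ below depend only on $x$, $K$, $K_0$ and the planning problem.

*Step 1: the holes are small in total.* The cells meeting $x$ form a connected family $Z_0$ with at most $\Delta(c(x)/h+1)$ members. Let $j=\lceil\eta/h\rceil$. If $S\ge j$, then some $j$ empty cells form a connected family together with $Z_0$. There are at most $(2\Delta^2)^{j+|Z_0|}\le e^{Cj}$ choices for these cells. For large $q$ we obtain

$$\mathbb P(S\ge\eta/h)\le e^{-qj/2}\le e^{-\gamma q/r}.$$

From now on suppose that $S<\eta/h$. Every $A\in\mathcal A$ then has $d$-diameter at most $4h|A|\le4\eta$, and so lies in the interior of $K$.

*Step 2: filling the holes.* Cover $K$ by finitely many open unit coordinate balls, taken in charts with image $\mathbb R^N$. For small $\eta$, each $A\in\mathcal A$ lies in one of them. Define its *filling* $\hat A$ by adding to $A$ the bounded components of $\mathbb R^N\setminus A$.

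The filling is compact and connected, and $\partial\hat A\subset\partial A$. It lies in the coordinate convex hull of $A$, so

$$\operatorname{diam}_{d^e}\hat A\le C_1h|A|.\tag{7}$$

Since $N\ge2$, the complement of $\hat A$ in the chart is connected, and hence so is $\mathcal M\setminus\hat A$. A domain in $\mathbb R^N$ with connected complement has connected boundary [17]. Therefore $\partial\hat A$ is connected.

Two fillings are nested or disjoint. To see this, suppose a different cluster $A'$ meets $\hat A$. It misses $\partial\hat A$, so $A'\subset\hat A$. The connected set $\mathcal M\setminus\hat A$ then misses $\partial\hat A'$ and is too large to lie in $\hat A'$, which gives $\hat A'\subset\hat A$. If neither cluster meets the other's filling, then $\hat A$ misses $\partial\hat A'$ and is not contained in $\hat A'$, so the fillings are disjoint. We retain only the maximal fillings.

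Each point of $\partial\hat A$ is a limit of points of $K$ lying in no empty cell, so it belongs to an occupied cell. The occupied cells that meet $\partial\hat A$ number at most $\Delta|A|$. They form a connected family, because $\partial\hat A$ is connected. Samples of adjacent cells are within $6h\le r$ of each other. Thus any two of their samples are joined by an $r$-chain of length at most $6h\Delta|A|$.

*Step 3: the initial state.* Choose $i$ with $g_i(x_{\rm init})\ne0$. Suppose $x_{\rm init}\in\hat A$ and $|A|=j$. By (7), the integral curve of $g_i$ from $x_{\rm init}$ leaves $\hat A$ within cost $Chj$, and so meets $A$. Hence $A$ contains one of at most $Cj$ predetermined cells. For small $\eta$, all its sites lie in $K_0$.

It follows that such a cluster with $j\ge J$ exists with probability at most

$$\sum_{j\ge J}Cj\,\Delta^{2j}e^{-jq_0}\le e^{-Jq_0/2},$$

provided $q_0$ is large, which holds because $q_0\ge q$. Exclude this event. For $J=1$, no filling then contains $x_{\rm init}$.

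For general $J$, suppose that $E(CJ,r)$ holds with $C\ge C_1$, and that $x_{\rm init}$ lies in a maximal filling $\hat A_0$. By (7), the chain given by $E(CJ,r)$ ends outside $\hat A_0$. A minimizer between two consecutive points of that chain therefore meets $\partial\hat A_0$. One of these two points is within $r/2+3h\le r$ of the sample of an occupied cell meeting $\partial\hat A_0$. So an $r$-chain of length at most $\sqrt r+r$ joins $x_{\rm init}$ to that sample.

*Step 4: the chain.* Follow $x$. On first entering a maximal filling, skip to the last exit from it, using the chain of Step 2. If $x_{\rm init}\in\hat A_0$, begin with the chain of Step 3 and skip to the last exit from $\hat A_0$ in the same way. If a filling contains $x(T)$, stop on first entering it. By (7), the final sample then lies in $\mathcal M_{\rm goal}$ when $\eta$ and $r$ are small.

At most $S+1$ arcs of $x$ remain. Each of their points lies in an occupied cell, so Lemma IV.1 applies to them. The total length is at most

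$$(1+12\theta)c(x)+6h(S+1)+6h\Delta S+\sqrt r+r.$$

By (6), this is less than $b$ for small $r$. All points of the chain are within $o(1)$ of $K$, so their $r$-balls miss the obstacles. Thus $G(b,r)$ holds. ∎

**Theorem IV.5** (Crossing a singular layer)**.** *Let $p\notin\mathcal M_{\rm obs}$, and let $X=\sum_iu_ig_i$ with $u$ constant and $F(p,u)<1$. Suppose that $X^a\lambda_I(p)\ne0$, where $a\ge1$ and $|I|=D-a$. There is $\kappa>0$ such that the following holds for every sufficiently small $\delta>0$, with*

$$r=\kappa(n\log^an)^{-1/D}.$$

*For large $n$, with probability at least $1-2e^{-n^{1/(4D)}}$, there is an $r$-chain of length at most $4\delta$ whose ends are within $o(1)$ of $e^{-\delta X}p$ and $e^{\delta X}p$. The chain stays within $o(1)$ of the integral curve between these points.*

*Proof.* Choose coordinates $(t,w)\in\mathbb R\times\mathbb R^{N-1}$, centered at $p$, with $X=\partial_t$. By Lemma II.3, $D(p)\le D$. We can therefore fix a closed coordinate cube around $p$ that misses the obstacles and on which

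$$F(\cdot,u)\le1,\qquad D(\cdot)\le D,\qquad|\partial_t^a\lambda_I|\ge\gamma_0>0.$$

On this cube, coordinate distances are at most $C_0d$ for some $C_0\ge1$.

Consider the balls of radius $r/(5C_0)$ centered at

$$z_{ij}=(ir/2,\ jr\,e_1),\qquad |i|\le2\delta/r,\quad0\le j\le r^{-1/2}.$$

They are pairwise disjoint. Call the balls with a given $j$ a *row*. If every ball of some row contains a sample, these samples form the required chain, since there are at most $4\delta/r$ steps, each of length at most $r$.

Fix a row, and list its balls $B_1,B_2,\dots$ in increasing order of $|\lambda_I|$ at their centers. We claim that

$$\nu(B_l)\ge\gamma r^Dl^a,\tag{8}$$

with $\gamma$ independent of the row, of $\delta$ and of $\kappa$. For $l\le a$ this follows from (2).

For $l>a$ we use the standard divided-difference proof of sublevel set estimates (see [18]). Among the first $l$ centers there are $a+1$ whose $t$-coordinates differ pairwise by at least $\lfloor(l-1)/a\rfloor r/2\ge lr/(4a)$. The divided difference of $\lambda_I$ at these points equals $\partial_t^a\lambda_I/a!$ at an intermediate point. Consequently

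$$\frac{\gamma_0}{a!}\le(a+1)\Big(\frac{4a}{lr}\Big)^a\,|\lambda_I(\text{center of }B_l)|.$$

Theorem II.1 now gives $\nu(B_l)\ge\gamma r^{D-a}(lr)^a$, proving (8).

Replace the sample by a Poisson process of intensity $n\nu/2$. By (8), the mean number of points in $B_l$ is at least $(l/L)^a$, where $L=C\kappa^{-D/a}\log n$. A given row is therefore fully occupied with probability at least

$$\prod_{l\ge1}\big(1-e^{-(l/L)^a}\big)\ge e^{-\Gamma_aL},\qquad\Gamma_a=\int_0^\infty-\log(1-e^{-s^a})\,ds<\infty.$$

Choose $\kappa$ so large that this is at least $n^{-1/(4D)}$. For large $n$ there are at least $r^{-1/2}\ge n^{1/(2D)}$ rows, and they are independent. The probability that none is fully occupied is at most $e^{-n^{1/(4D)}}$.

The Poisson process has at most $n$ points with probability at least $1/2$, and adding points cannot destroy an occupied row. Returning to $n$ samples thus multiplies the failure bound by at most two. ∎

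## V. Sampling-Based Algorithms for Driftless Systems

We recall the two algorithms of [1]. The edge between two vertices at distance at most $r_n$ is a minimizing trajectory, computed without regard to obstacles. It is *collision-free* if it misses $\mathcal M_{\rm obs}$.

**DPRM\*** builds the *roadmap* of all collision-free edges on $V$. It returns a cheapest roadmap path from $x_{\rm init}$ to a vertex in $\mathcal M_{\rm goal}$.

**DFMT\*** grows a tree rooted at $x_{\rm init}$. Write $\mathrm{Cost}(v)$ for the cost of the tree path to $v$. Starting from $H=\{x_{\rm init}\}$, it repeats these steps:

1. If $H$ is empty, report failure. Otherwise select $z\in H$ of least cost. If $z\in\mathcal M_{\rm goal}$, return its tree path.
2. Examine each $v\in V\cap B(z,r_n)$ outside the tree. Find the $y\in H\cap B(v,r_n)$ that minimizes $\mathrm{Cost}(y)+d(y,v)$. Attach $v$ to $y$ if that edge is collision-free.
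3. Add the newly attached vertices to $H$, and remove $z$ from $H$.

For either algorithm, let $c_n$ be the returned cost, with $c_n=\infty$ on failure. The DFMT\* tree is a subgraph of the roadmap, and $c_n\ge c^*$ always. We call an algorithm *asymptotically optimal* if $c_n\to c^*$ in probability.

## VI. Asymptotic Optimality of DFMT\* and DPRM\*

### A. The Critical Radius

The first lemma is the deterministic comparison underlying the analyses in [1] and [3]. A short proof is included in the Appendix.

**Lemma VI.1** (Cost comparison)**.** *On the event $G(b,r_n)$, both algorithms return a cost $c_n<b$.*

The second lemma shows that difficult points act as barriers.

**Lemma VI.2** (Barrier)**.** *For each type $(D,a)$ there is $\kappa_->0$ with the following property. If $r_n\le\kappa_-(n\log^an)^{-1/D}$, then with probability $1-O(n^{-2})$ no simple roadmap path from $x_{\rm init}$ to $\mathcal M_{\rm goal}$ passes through a point of type $\succeq(D,a)$.*

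*Proof.* Put $L=\lceil\log n\rceil$ and

$$W=\{y:\ n\nu(B(y,r_n))\le e^{-3}\}.$$

Let $p\in\mathcal M_{\rm free}$ have type $\succeq(D,a)$. By Lemma II.4, for large $n$ every $y\in B(p,Lr_n)$ satisfies $n\nu(B(y,r_n))\le C\kappa_-^D$. For small $\kappa_-$, all such $y$ lie in $W$.

Since $c^*>0$, the goal is at positive distance from $x_{\rm init}$. Any roadmap path to it therefore has more than $L$ sample vertices when $n$ is large. If the path passes through $p$, then $L$ consecutive sample vertices lie in $B(p,Lr_n)$, and hence in $W$.

The expected number of $r_n$-chains of $L$ distinct samples in $W$ is at most

$$n^L\,(e^{-3}/n)^{L-1}\le e^3n^{-2}.$$

Markov's inequality completes the proof. ∎

**Theorem VI.3** (Critical radius)**.** *Consider a problem as in Section III, with uniform sampling. Fix $\varepsilon>0$, put $b=(1+\varepsilon)c^*$, and write*

$$\tau_b=(D,a),\qquad\rho_n=(n\log^an)^{-1/D}.$$

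*There are constants $\kappa_-,\kappa_+,\beta>0$ such that the following statements hold for both algorithms and every sequence $r_n\to0$.*

*(i) If $r_n\le\kappa_-\rho_n$, then $\mathbb P(c_n<b)=O(n^{-2})$.*

*(ii) If $r_n\ge\kappa_+\rho_n$, then*

$$\mathbb P(c_n\ge b)=O\big(e^{-\beta k_n}+e^{-n^{1/(4D)}}\big).$$

*If $x_{\rm init}$ is regular, this holds for every $\beta<1$.*

*(iii) In all cases, $\mathbb P(c_n=\infty)\ge e^{-(1+o(1))k_n}$.*

*Proof.* By (3), every solution of cost less than $b$ contains a point of type $\succeq(D,a)$. So (i) follows from Lemma VI.2. The initial state has no neighbor with probability $(1-k_n/n)^n$, and $k_n/n\to0$. This proves (iii).

For (ii), Lemma VI.1 reduces the task to bounding $\mathbb P(G(b,r_n)^c)$. Note that $D(x_{\rm init})\le D$.

*Case 1: $a=0$ or $D(x_{\rm init})=D$.* Take a solution attaining the minimum in (3). By Lemma II.3, we can apply Theorem IV.4 with $D(\cdot)\le D$ on $K$ and $D(\cdot)\le D(x_{\rm init})$ on $K_0$. Then (2) gives

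$$q\ge\gamma nr_n^D,\qquad q_0\ge\gamma k_n.$$

Choose $\kappa_+$ so that $nr_n^D\ge\kappa_+^D$ implies the hypothesis $q\ge C$. If $a=0$, the inequality $nr_n^D\ge\kappa_+^D$ is assumed in (ii). If $D(x_{\rm init})=D$, then $k_n$ is bounded along those $n$ for which it fails, and the claimed estimate is trivial for them.

For the remaining $n$ we have $q/r_n\ge\gamma nr_n^{D-1}\ge\gamma n^{1/D}$. So (4) gives the claim for some $\beta>0$. If $x_{\rm init}$ is regular, fix $J$ such that $Jq_0/2\ge k_n$ for all large $n$. Then (5) and Lemma IV.2 give the claim for every $\beta<1$.

*Case 2: $a\ge1$ and $D(x_{\rm init})<D$.* Take the solution $x$ of Lemma IV.3, with exceptional times $t_1,\dots,t_J$. Slow it down so that $F<1$ at these times. Let $\kappa_+$ be the largest of the constants that Theorem IV.5 provides at the points $x(t_j)$, and put $r=\kappa_+\rho_n\le r_n$. Since $a_j\ge a$, the crossing chains of that theorem are $r$-chains.

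Choose $\theta\le1/12$ and $\delta$ so small that

$$(1+12\theta)c(x)+4J\delta<b.$$

We also require that Theorem IV.5 applies, and that the intervals $[t_j-\delta,t_j+\delta]$ are disjoint intervals of constant control. Delete their interiors from $x$. The remaining arcs have a compact neighborhood $K$ that misses the obstacles and on which $D(\cdot)\le D-1$.

Take a maximal subset of $K$ with mutual distances greater than $2\theta r$. The balls of radius $\theta r$ around its points are disjoint. By (2), for large $n$ each has an expected sample count of at least

$$\gamma nr^{D-1}\ge n^{1/(2D)}.$$

In particular there are at most $n$ such balls. Except with probability $ne^{-n^{1/(2D)}}$, all are occupied, and then every point of $K$ is within $3\theta r$ of a sample.

The $J$ crossing chains all exist except with probability $2Je^{-n^{1/(4D)}}$. Extend the remaining arcs of $x$ to the ends of these chains, within $K$ and at cost $o(1)$. Apply Lemma IV.1 to the extended arcs and concatenate. This gives an $r$-chain from $x_{\rm init}$ to the goal, of length at most

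$$(1+12\theta)c(x)+4J\delta+o(1)<b.$$

The chain stays in a fixed compact set disjoint from the obstacles, so $G(b,r_n)$ holds for large $n$. The failure probability in this case is $O(e^{-n^{1/(4D)}})$. ∎

**Corollary VI.4** (Asymptotic optimality)**.** *Write $\tau^*=(D,a)$ and let $r_n\to0$. With uniform sampling, either algorithm is asymptotically optimal at radius $\kappa r_n$ for every constant $\kappa>0$ if and only if*

$$nr_n^D\log^an\to\infty\qquad\text{and}\qquad nr_n^{D(x_{\rm init})}\to\infty.$$

*Proof.* Sufficiency follows from Theorem VI.3(ii), applied to each small $\varepsilon$. If the second quantity is bounded along a subsequence, apply (iii). If the first is bounded along a subsequence, take $\kappa$ small and apply (i) along it. ∎

A singular layer can force a uniform sampler to use polynomially large degrees in the rest of the space, as Section VII shows. Changing the sampling law removes this expense. Fix $\Lambda$ as in Theorem II.1 for a compact neighborhood of $\mathcal M_{\rm free}$, and set

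$$\mathcal N(r)=\int_{\mathcal M_{\rm free}}\frac{d\mu(y)}{\Lambda(y,r)}.$$

**Corollary VI.5** (Bracket-weighted sampling)**.** *Let $r_n\to0$, and sample from $\mathcal M_{\rm free}$ with density proportional to $1/\Lambda(\cdot,r_n)$. Every vertex then has expected degree $O(n/\mathcal N(r_n))$. Either algorithm is asymptotically optimal if and only if $n/\mathcal N(r_n)\to\infty$.*

*Proof.* By Theorem II.1 and doubling, $\Lambda(y',r)\asymp\mu(B(y,r))$ for $y'\in B(y,r)$. Hence $n\nu(B(y,r_n))\le Cn/\mathcal N(r_n)$, which is the degree bound. If $n/\mathcal N(r_n)$ is bounded along a subsequence, then $x_{\rm init}$ is isolated with probability bounded away from zero along it.

The same comparison gives $q\ge\gamma n/\mathcal N(r_n)$ in Theorem IV.4, for any solution with $c(x)<b$. Sufficiency now follows from (4) and Lemma VI.1. ∎

The function $\mathcal N$ is continuous and tends to infinity as $r\to0$. The degree in Corollary VI.5 can therefore be made to grow as slowly as desired.

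### B. Discussion

Under the assumptions of [1], every point has type $(D,0)$. Theorem VI.3 then says that asymptotic optimality is equivalent to $nr_n^D\to\infty$. The radius prescribed in [1] is

$$r_n=4A_{\max}\Big(\frac{(1+\eta)\,\mu(\mathcal M_{\rm free})\log n}{Dn}\Big)^{1/D}.$$

The estimate $\mu(B(y,r))\ge(r/A_{\max})^D$ used there gives $k_n\ge4^D(1+\eta)D^{-1}\log n$. At this same radius, our failure bound is

$$O(n^{-\alpha})\quad\text{for every }\alpha<4^D(1+\eta)/D,$$

compared with $O(n^{-\eta/D}\log^{-1/D}n)$ in [1].

More generally, suppose that $x_{\rm init}$ is regular, $r_n\ge\kappa_+\rho_n$, $k_n\to\infty$ and $k_n=n^{o(1)}$. Parts (ii) and (iii) then match:

$$\mathbb P(c_n\ge b)=e^{-(1+o(1))k_n}.$$

Compactness of $\mathcal M_{\rm free}$ is not used in part (ii), for which finite volume is enough. For DPRM\*, part (ii) also holds for any neighborhoods containing the metric balls. We make no claim for DFMT\* with coordinate boxes as neighborhoods.

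## VII. Examples

*Martinet systems.* On $\mathbb R^3$, for an integer $a\ge1$, take

$$g_1=\partial_1,\qquad g_2=\partial_2+x_1^{a+1}\partial_3.$$

The determinant of $g_1,g_2,[g_1,g_2]$ has weight $4$ and equals $(a+1)x_1^a$. On the plane $x_1=0$, a bracket of length $a+2$ is needed to span. The type is thus $(a+4,a)$ on the plane and $(4,0)$ elsewhere.

Consider minimizing arc length in $[-2,2]^3$, from $(-1,0,0)$ to the region $x_1>1$. Every solution meets the plane, so

$$\rho_n=(n\log^an)^{-1/(a+4)}.$$

Segments of the $x_1$-axis satisfy the conclusion of Lemma IV.3 for every budget, always with the same crossing point. Hence $\kappa_+$ can be chosen independently of $\varepsilon$, and a fixed multiple of $\rho_n$ is asymptotically optimal. At that radius, the expected degree of a point on the plane has order $\log^{-a}n$.

For $a=1$, the typical degree at the critical radius has order $n^{1/5}\log^{-4/5}n$. By Lemma VI.2, the radius $(\log n/n)^{1/4}$ suggested by the regular points yields no solution at all, with probability $1-O(n^{-2})$. Under bracket-weighted sampling, $\mathcal N(r)\asymp r^{-4}\log(1/r)$.

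*A car with two trailers.* Let $\theta_2,\theta_1,\theta_0$ be the headings of the car and its trailers, and let $(x,y)$ locate the last trailer. Put $\phi=\theta_2-\theta_1$, $\psi=\theta_1-\theta_0$ and $e=\cos\theta_0\,\partial_x+\sin\theta_0\,\partial_y$. The standard model [10] is

$$g_1=\partial_{\theta_2},\qquad g_2=\sin\phi\,\partial_{\theta_1}+\cos\phi\,(\sin\psi\,\partial_{\theta_0}+\cos\psi\,e).$$

With $g_3=[g_1,g_2]$ and $g_4=[g_2,g_3]$, the fields $g_1,\dots,g_4$ span $\langle\partial_{\theta_2},\partial_{\theta_1},\partial_{\theta_0},e\rangle$ everywhere. Bracketing with $g_1$ preserves this span, while $[g_2,g_4]$ is congruent to $\cos\phi\,[\partial_{\theta_0},e]$ modulo it.

So a determinant of weight $11$ equals $\pm\cos\phi$. The type is $(11,0)$ where $\cos\phi\ne0$ and $(12,1)$ where $\cos\phi=0$. A maneuver that must take the first hitch through a right angle has critical radius $(n\log n)^{-1/12}$.

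*A singular layer with no logarithmic gain.* On $\mathbb R^5$, take

$$g_1=\partial_1,\qquad g_2=\partial_2+x_1\partial_4+x_1^2\partial_5,\qquad g_3=\partial_3+x_1^3\partial_5.$$

Here $D(\cdot)$ jumps from $7$ to $8$ on $x_1=0$. The only nonzero determinants of weight at most $7$ are $\pm3x_1^2$, which vanish to second order. The type on the hyperplane is therefore $(8,0)$, and crossing it has critical radius $n^{-1/8}$. Thus the power of the logarithm is not determined by the jump in $D(\cdot)$.

## VIII. Conclusions

For smooth bracket-generating driftless systems with compact free space, the critical radius of DPRM\* and DFMT\* is determined, up to constants, by the worst type that near-optimal solutions cannot avoid. A separate degree condition applies at the initial state. Singular layers change both the power of $n$ and the power of $\log n$, and bracket-weighted sampling removes the resulting growth in degree.

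Three questions remain. Our constants $\kappa_-$ and $\kappa_+$ do not match, and we have not proved that there is a sharp constant when $a\ge1$. We have not determined the exact failure exponent at a singular initial state. Finally, our estimates are for a fixed tolerance and do not give the rate at which $c_n-c^*$ tends to zero.

## Appendix

**Proof of Lemma II.3.** For $I=(Y_1,\dots,Y_N)$,

$$g_i\lambda_I=(\operatorname{div}g_i)\lambda_I+\sum_{j=1}^N\det(Y_1,\dots,[g_i,Y_j],\dots,Y_N).$$

By induction, $g_{i_1}\cdots g_{i_k}\lambda_I$ is a smooth combination of determinants of weight at most $|I|+k$. It therefore vanishes at $p$ if $|I|+k<D(p)$. This is the first claim.

Choose $I$ with $|I|=D(p)-a(p)$ and $\operatorname{ord}_p\lambda_I=a(p)$. For $y$ near $p$ we have $\operatorname{ord}_y\lambda_I\le a(p)$, so $D(y)\le D(p)$. If equality holds, the first claim forces $\operatorname{ord}_y\lambda_I=a(p)$, and then $a(y)\ge a(p)$. Hence $\tau(y)\preceq\tau(p)$.

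Near a regular point, $D(\cdot)$ is constant. All determinants of smaller weight vanish identically there, so $a(p)=0$. ∎

**Proof of Lemma II.4.** If $\operatorname{ord}_pf\ge k$, then $|f(y)|\le Cd(p,y)^k$ for small $d(p,y)$, uniformly over $p\in K$. This follows by induction on $k$: integrate $\sum_iu_i\,g_if$ along a minimizer from $p$ to $y$, and use $\operatorname{ord}_p(g_if)\ge k-1$.

Consider the term $|\lambda_I(y)|r^{|I|}$ of $\Lambda(y,r)$. If $|I|+\operatorname{ord}_p\lambda_I\ge D+1$, apply the preceding estimate with $k=\max(D+1-|I|,0)$. The term is then at most $Cr^{D+1}L^{D+1}$.

Otherwise, Lemma II.3 and $\tau(p)\succeq(D,a)$ give $D(p)=D$ and

$$\operatorname{ord}_p\lambda_I=D-|I|\le a(p)\le a.$$

The term is then at most $Cr^DL^a$. Sum over $I$ and apply Theorem II.1. ∎

**Proof of Lemma IV.1.** Cut the trajectory into $\lfloor2\ell/r\rfloor+1$ pieces, each of cost at most $r/2$. Replace each division point by a point of $V$ within $3\theta r$, using the prescribed points at the ends. Each step exceeds the cost of its piece by at most $6\theta r\le r/2$. Summing over the pieces gives the length bound. ∎

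**Proof of Lemma IV.2.** Write $r=r_n$, use the coordinates of Theorem II.2 at $x_{\rm init}$, and fix $\beta'\in(\beta,1)$. For $\sigma>0$, define

$$H^\pm(y)=\{y'\in B(y,r):\ \pm(\xi_1(y')-\xi_1(y))>\sigma r\},$$

$$\hat H^\pm=\{\xi:\ \hat d(0,\xi)\le1-\sigma,\ \pm\xi_1>\sigma\}.$$

Fix an integer $J$. For small $r$ and every $y=\delta_r\zeta\in B(x_{\rm init},Jr)$, Theorem II.2 gives

$$\delta_r(\zeta\cdot\hat H^\pm)\subset H^\pm(y),\qquad B(x_{\rm init},r)\subset\delta_r\{\xi:\hat d(0,\xi)\le1+\sigma\}.$$

As $\sigma\to0$, the combined Lebesgue measure of $\hat H^+$ and $\hat H^-$ tends to that of the unit $\hat d$-ball. Left translations preserve Lebesgue measure, and the density of $\nu$ is continuous and positive near $x_{\rm init}$. We may thus fix $\sigma$, independently of $J$, so that for small $r$,

$$\nu(H^+(y))+\nu(H^-(y'))\ge\beta'k_n/n\qquad\text{for all }y,y'\in B(x_{\rm init},Jr).$$

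Starting at $x_{\rm init}$, repeatedly move from the current vertex $y$ to a sample in $H^+(y)$, for up to $J$ steps. Do the same with $H^-$. If either walk completes $J$ steps, it reaches a point with $|\xi_1|>J\sigma r$ along a chain of length at most $Jr$. For a sufficiently large fixed $J$ and small $r$, this implies $E(R,r)$.

Otherwise the walks stop at vertices $y,y'\in B(x_{\rm init},Jr)$ with $\xi_1(y)\ge0\ge\xi_1(y')$. The sets $H^+(y)$ and $H^-(y')$ are then disjoint and contain no samples. Take a union bound over the two vertices, conditioning on their positions. The probability of this outcome is at most

$$\big(1+n\nu(B(x_{\rm init},Jr))\big)^2e^{-(n-2)\beta'k_n/n}\le C(1+k_n)^2e^{-\beta'k_n},$$

where we used doubling. This is $O(e^{-\beta k_n})$. ∎

**Proof of Lemma IV.3.** We first show that almost every integral curve of a field detects all nonholonomic orders. Let $X=\sum_iu_ig_i$ with $u$ constant, and take a flow box with coordinates $(t,w)$ and $X=\partial_t$. We claim that, for almost every $w$, each point $p=(t,w)$ and each tuple $I$ satisfy

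$$\operatorname{ord}_p\lambda_I=k<\infty\quad\Longrightarrow\quad X^k\lambda_I(p)\ne0.\tag{9}$$

For each $I$ and each multi-index $\alpha$, the set

$$S_{I,\alpha}=\{\partial^\alpha\lambda_I=0,\ \nabla\partial^\alpha\lambda_I\ne0\}$$

is a smooth hypersurface, possibly empty. The projection $(t,w)\mapsto w$, restricted to it, is critical exactly where $\partial_t\partial^\alpha\lambda_I=0$. By Sard's theorem, almost every $w$ is a regular value of all these countably many projections. Fix such a $w$.

Let $k'\le k$ be the ordinary vanishing order of $\lambda_I$ at $p$. Among the derivatives of order $k'$ that are nonzero at $p$, choose one with the most $t$-differentiations. Suppose it contains a $w$-differentiation, and remove one to obtain a multi-index $\alpha$. Then $p\in S_{I,\alpha}$, so $\partial_t\partial^\alpha\lambda_I(p)\ne0$. This contradicts our choice.

Hence $X^{k'}\lambda_I(p)\ne0$. The operator $X^{k'}$ is a linear combination of words of length $k'$ in the $g_i$, so $k'\ge k$. This proves (9).

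Now let

$$O=\{p\notin\mathcal M_{\rm obs}:\ \tau(p)\preceq(D,a)\}.$$

This set is open by Lemma II.3, and by (3) it contains a solution of cost less than $b$. Approximate the control of that solution in $L^1$ by piecewise constant controls. Trajectories then converge uniformly and costs converge, so we may assume that the control is piecewise constant. Delete any stationary pieces.

For $y$ near $x_{\rm init}$, let $x_y$ be the trajectory with this control that starts at $y$. It stays in $O$, ends in the goal and has no stationary piece. Each map $y\mapsto x_y(t)$ is a diffeomorphism onto its image. Using countably many flow boxes and rational times, we conclude that for almost every $y$, property (9) holds along every piece of $x_y$, for the field of that piece.

Every $p\in O$ with $D(p)=D$ has $a(p)\ge a\ge1$. Such a point is a zero of finite order of some $\lambda_I$, so in any chart it lies on one of the hypersurfaces $S_{I,\alpha}$. These points therefore form a null set. For almost every $y$, the endpoints and switching points of $x_y$ avoid them.

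Choose $y$ with both properties. Suppose $p=x_y(t_0)$ has $D(p)=D$, and let $X$ be the field used at time $t_0$. By (9), some $I$ with $|I|=D-a(p)$ satisfies $X^{a(p)}\lambda_I(p)\ne0$. Thus $t_0$ is an isolated zero of $\lambda_I\circ x_y$, and $D(x_y(t))\le|I|<D$ at all other nearby times. The set of such times $t_0$ is discrete, and it is closed by Lemma II.3. It is therefore finite.

Finally, prepend a minimizer from $x_{\rm init}$ to $y$. If $y$ is close enough to $x_{\rm init}$, this segment misses the obstacles, satisfies $D(\cdot)<D$, and keeps the total cost below $b$. ∎

**Proof of Lemma VI.1.** It suffices to treat DFMT\*. Let $y_0=x_{\rm init},\dots,y_M$ be a chain witnessing $G(b,r_n)$, and let $\ell_i$ be its length up to $y_i$. Suppose that the algorithm does not return a cost at most $\ell_M$. Then every tree vertex of cost at most $\ell_M$ is eventually selected and removed from $H$.

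We show by induction that $y_i$ enters the tree with $\mathrm{Cost}(y_i)\le\ell_i$. This is clear if $y_i=x_{\rm init}$. Otherwise, $y_i$ is first examined no later than the iteration that selects $y_{i-1}$. It is attached at this first examination, because $B(y_i,r_n)$ misses the obstacles. Let $z$ be the vertex selected in that iteration.

On the eventual tree path from $x_{\rm init}$ to $y_{i-1}$, let $w$ be the last vertex already in the tree when this iteration begins. Then $w\in H$. Indeed, either $w=y_{i-1}$, which has not yet been removed, or $w$ has yet to receive its successor on that path.

If $d(w,y_i)\le r_n$, then $w$ is a candidate parent of $y_i$. If not, the candidate $z$ gives a cost at most $\mathrm{Cost}(z)+r_n\le\mathrm{Cost}(w)+d(w,y_i)$. In both cases,

$$\mathrm{Cost}(y_i)\le\mathrm{Cost}(w)+d(w,y_i)\le\mathrm{Cost}(y_{i-1})+d(y_{i-1},y_i)\le\ell_i.$$

So the goal vertex $y_M$ has cost at most $\ell_M$ and is eventually selected. The algorithm then returns its tree path, a contradiction. ∎
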